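\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\cat}[1]{\mathbf{#1}}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sle}{\mathcal{E}}
\newcommand{\prj}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Functorial Clustering with Thin Injective Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Culbertson, Guralnik and Stiller showed that there is no functorial projection onto tree metrics, and conjectured that efficient sieving through a clustering domain requires the injective envelopes of its members to be thin. We prove this, with thinness measured by dimension, and determine what thinness costs. Our main result is that a contracting functor with at most $r$-dimensional envelopes never exceeds $2r$ times the single-linkage ultrametric, even if it is not idempotent and respects only injective maps. The constant $2r$ is optimal for every $r$. We also show that the envelope dimension of a finite metric is at most one more than the largest overlap of its clusters. It follows that a clustering domain either has bounded dimension and polynomially many clusters, or produces on the order of $3^{n/3}$ clusters on $n$ points. Among domains of dimension at most $r$ the least distortion is $(1+o(1))n/r$, attained by the domain of Jardine and Sibson. Finally, we give a formula for the projection to $A^m$-spaces and find the exact dimension of that domain.
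\end{abstract}

\maketitle

\section{Introduction}

A dendrogram may be read as a family of partitions or as a metric tree, and each reading has led to its own generalization. Jardine and Sibson~\cite{js} relaxed the first, allowing two clusters to share up to $k-1$ points. Dress~\cite{dress} relaxed the second, replacing the tree by Isbell's injective envelope~\cite{isbell}. This is a polyhedral complex whose dimension is at most one exactly for tree metrics, and lies between $\lceil n/3\rceil$ and $\lfloor n/2\rfloor$ for a generic metric on $n$ points~\cite{develin}.

A different line of work asks which clustering methods are consistent under non-expansive maps. Carlsson and M\'emoli~\cite{cm} found that for partitions this essentially singles out single linkage, with its well-known chaining, and that more methods appear when only injective maps are allowed. Culbertson, Guralnik, Hansen and Stiller~\cite{cghs} allowed overlaps, and showed that every non-trivial flat clustering functor lies between maximal linkage and single linkage.

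These subjects were brought together by Culbertson, Guralnik and Stiller~\cite{cgs}. They identified the stationary hierarchical methods with projections to clustering domains, and proved that a domain containing all tree metrics contains all metrics. This leaves open whether tree-like output can be had by allowing envelopes of slightly higher dimension, fewer morphisms, or functors that are not projections. The question matters because of the conjecture that closes their paper~\cite[\S4.4]{cgs}: an efficient sieving algorithm should require some form of ``thinness'' of the envelopes, along with heredity of the domain and restrictions on the morphisms. They proposed their $A^m$-spaces as the test case, and left open the computation of the projection to them.

In this paper we prove sharp bounds on what these relaxations can achieve. Section~\ref{sec:overlap} links the two generalizations of a dendrogram: overlaps of at most $k-1$ points force dimension at most $k$, and dimension $r$ allows only $O(n^r)$ clusters. Section~\ref{sec:functors} contains the main result, Theorem~\ref{thm:main}. For any contracting functor of dimension at most $r$, two points joined by a chain with steps at most $t$, however long, share a cluster at level $2rt$. Section~\ref{sec:domains} proves the thinness conjecture (Theorem~\ref{thm:dichotomy}), finds the least distortion of a thin domain (Theorem~\ref{thm:distortion}), and treats $A^m$-spaces. Together these results show that a stationary method with metric values and polynomially many clusters can postpone chaining only by a bounded factor of scale.

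The resulting lower bound of order $n/r$ on distortion should be compared with what is known without functoriality. For $r=1$ a linear lower bound is due to Rabinovich and Raz~\cite{rr}, whose test space, the cycle, we also use. For fixed $r\geq3$, however, Matou\v{s}ek~\cite{matousek} embeds every $n$-point metric in $\RR^r$, and hence in $\ell_\infty^r$, with distortion $n^{2/r+o(1)}$. In these dimensions the linear loss is therefore a cost of functoriality.

\subsection{Functors and Domains}
Metrics are defined on non-empty finite sets unless stated otherwise, and distinct points may be at distance zero. Let $M$ be one of four classes of set maps: bijections, injections, surjections, or all maps.

\begin{definition}
A \defn{functor over $M$} assigns to each metric $d$ on a set $X$ a metric $\F d$ on $X$, so that every non-expansive map belonging to $M$ remains non-expansive. It is \defn{contracting} if $\F d\leq d$ for all $d$.

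A \defn{clustering domain over $M$} is a class $\cat D$ of metric spaces closed under pullback by maps in $M$, whose members on each set $X$ include the zero metric and are closed under pointwise suprema of bounded families. Its \defn{projection} $\prj_{\cat D}$ sends $d$ to the largest member of $\cat D$ below $d$.
\end{definition}

These are the fibered functors and clustering domains of~\cite{cgs}, restricted to metrics so that injective envelopes are defined. The projection is a contracting functor over $M$~\cite[\S3.1]{cgs}.

The \defn{threshold graph} $G_t(d)$ joins distinct points at distance at most $t$. Its maximal cliques are the \defn{clusters} of $d$ at level $t\geq0$, and together they form the Rips sieve of $d$. The clustering method associated with $\F$ outputs the Rips sieve of $\F d$, and is called \defn{stationary} when $\F$ is a projection. Single linkage is the projection $\sle$ to ultrametrics: $\sle d(x,y)$ is the least $t\geq 0$ for which $x$ and $y$ lie in one component of $G_t(d)$.

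\section{Envelopes and Overlaps}\label{sec:overlap}

The injective envelope $\epsilon X$ of $(X,d)$ is the set of pointwise minimal elements of the polyhedron
\[
 P(X,d)=\{f\in\RR^X \mid f(x)+f(y)\geq d(x,y)\text{ for all }x,y\in X\},
\]
with the sup-metric. We use two standard facts~\cite[\S\S2--3]{lang}. First, $\epsilon X$ is a union of faces of $P(X,d)$, and $f\in P(X,d)$ lies in $\epsilon X$ if and only if every $x$ has a partner $y$, possibly $x$ itself, with $f(x)+f(y)=d(x,y)$. Second, $\epsilon X$ embeds isometrically in every injective space containing $X$, such as the envelope of a larger space.

We write $\dim(X,d)$, or $\dim d$, for the dimension of $\epsilon X$. By the second fact, dimension does not increase on passing to a subspace, and finite subsets of the injective space $\ell_\infty^r$ have dimension at most $r$.

\begin{definition}
The \defn{dimension} of a functor or of a domain is the supremum of the dimensions of its values or members. It is \defn{thin} if this supremum is finite.
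\end{definition}

\begin{definition}
A \defn{$k$-frame} consists of distinct points $a_1,b_1,\dots,a_k,b_k$ and a real function $f$ on them such that $f(a_i)+f(b_i)=d(a_i,b_i)$ for each $i$, while $f(x)+f(y)>d(x,y)$ for every other choice of $x,y$ among these points, including $x=y$. The frame is \defn{ordered} if $f(a_i)\leq f(b_i)$ for all $i$ and $f(a_1)\leq\dots\leq f(a_k)$. Relabeling makes any frame ordered.
\end{definition}

The next lemma is a form of Dress's dimension criterion~\cite[Theorem 9]{dress}.

\begin{lemma}\label{lem:frame}
For $k\geq1$, we have $\dim(X,d)\geq k$ if and only if $X$ contains a $k$-frame. In particular, $\dim(X,d)\leq |X|/2$.
\end{lemma}
\begin{proof}
Given a frame on a set $Z$, add $s_i$ to $f(a_i)$ and subtract $s_i$ from $f(b_i)$. For small $s\in\RR^k$ the result lies in $\epsilon Z$, so $\dim(X,d)\geq k$.

Conversely, take $f$ in the relative interior of a face of $\epsilon X$ of dimension at least $k$. Form the graph on $X$, with loops allowed, whose edges are the pairs with $f(x)+f(y)=d(x,y)$. The directions of the face are the functions $g$ with $g(x)+g(y)=0$ on every edge. Its dimension is therefore the number of bipartite components of the graph. Every vertex lies on an edge, and one edge from each of $k$ bipartite components gives a frame.
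\end{proof}

All our lower bounds on dimension come from two configurations.

\begin{lemma}\label{lem:config}
Each of the following conditions on points $a_1,b_1,\dots,a_k,b_k\in X$ implies $\dim(X,d)\geq k$.
\begin{enumerate}
\item[(a)] The points are distinct, and for some $t\geq0$ we have $d(a_i,b_i)>t$ for all $i$, while all other distances among them are at most $t$.
\item[(b)] With $L=\diam X>0$, we have $d(a_i,b_i)=L$ for all $i$, while $d(a_i,a_j)<L$ and $d(a_i,b_j)<L$ for all $i<j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $f(a_i)=f(b_i)=d(a_i,b_i)/2$.

For (b), the points are distinct. Indeed, $a_i=a_j$ or $b_i=b_j$ with $i<j$ would give $d(a_i,b_j)=L$, and $a_i=b_j$ would give $d(a_i,a_j)=L$. Set
\[
 f(a_i)=L/2-(k+1-i)\eta,\qquad f(b_i)=L/2+(k+1-i)\eta .
\]
For small $\eta>0$, the strict inequality holds on every pair at distance less than $L$. Apart from the pairs $a_ib_i$, a pair at distance $L$ has the form $b_ib_j$, or $a_ib_j$ with $i>j$. In both cases the values of $f$ add up to more than $L$.
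\end{proof}

\begin{definition}
The \defn{overlap} $\omega(d)$ is the largest number of points shared by two distinct clusters at the same level, or $0$ if there are no such clusters. A \defn{spindle} is a subset of positive diameter in which exactly one pair, its \defn{ends}, realizes the diameter.
\end{definition}

\begin{lemma}\label{lem:spindle}
For $s\geq1$, we have $\omega(d)\geq s$ if and only if there is a spindle with $s+2$ points. Moreover, the diameter of a sequence of distinct points $p_0,\dots,p_\ell$ is realized by some pair $p_i,p_j$ with $|i-j|\leq\omega(d)+1$.
\end{lemma}
\begin{proof}
Distinct clusters $C,C'$ at level $t$ contain points $x\in C$ and $y\in C'$ with $d(x,y)>t$. These form a spindle with any $s$ points of $C\cap C'$. Conversely, let $S$ be a spindle with ends $x,y$ and second largest distance $t$. Then $S\setminus\{x\}$ and $S\setminus\{y\}$ extend to distinct clusters at level $t$.

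For the last claim we may assume that the diameter is positive. Choose $i<j$ realizing it with $j-i$ least. Then $\{p_i,\dots,p_j\}$ is a spindle.
\end{proof}

\begin{theorem}\label{thm:overlap}
Every metric satisfies $\dim d\leq\omega(d)+1$ and $d\leq(\omega(d)+1)\,\sle d$.
\end{theorem}
\begin{proof}
Take an ordered $k$-frame with $k\geq2$ and let $S=\{a_1,\dots,a_k,b_k\}$. Every pair of distinct points $x,y\in S$ other than $a_k,b_k$ satisfies
\[
 d(x,y)<f(x)+f(y)\leq f(a_k)+f(b_k)=d(a_k,b_k).
\]
So $S$ is a spindle and $\omega(d)\geq k-1$. For the second inequality, apply Lemma~\ref{lem:spindle} to a path from $x$ to $y$ in $G_t(d)$, where $t=\sle d(x,y)$.
\end{proof}

Dimension in turn controls the number of clusters. Lemma~\ref{lem:config}(a) and the clique bound of Farber, Hujter and Tuza~\cite{fht} would give $O(n^{2r})$ clusters in dimension $r$. To reach the correct exponent we use the lexicographic method familiar from Wegner's theorem on nerves of convex sets~\cite{wegner}. (For the topological relation between Rips complexes and envelopes, see~\cite{lmo}.)

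\begin{theorem}\label{thm:count}
An $n$-point metric of dimension at most $r$ has at most $\sum_{i=0}^r\binom ni$ clusters at each level.
\end{theorem}
\begin{proof}
Fix a level $t$, and choose $\eta>0$ so that no distance lies in $(t,t+2\eta]$. Choose $\tau\in(t/2,t/2+\eta)^X$ so that no $f\in\epsilon X$ agrees with $\tau$ at more than $r$ points. This is possible because, for each face of $\epsilon X$ and each set of $r+1$ points, the excluded $\tau$ lie in a hyperplane.

Order $X$. For $A\subseteq X$ let $Q_A=\{f\in P(X,d)\mid f\leq\tau\text{ on }A\}$. When non-empty, this polyhedron in the non-negative orthant has a lexicographically least element $f_A$. That element is pointwise minimal in $P(X,d)$, so $f_A\in\epsilon X$.

Let $C$ be a cluster at level $t$. Then $Q_C$ contains the function equal to $t/2$ on $C$ and to $\diam X$ elsewhere. The set $\{x\mid f_C(x)\leq\tau(x)\}$ contains $C$ and has diameter less than $t+2\eta$, hence at most $t$. It therefore equals $C$, so $f_C$ determines $C$.

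Now let $A=\{x\in C\mid f_C(x)=\tau(x)\}$, so that $|A|\leq r$. If $f_A\neq f_C$, then a short step from $f_C$ toward $f_A$ stays in $Q_C$ and is a lexicographic decrease, which is impossible. Hence $f_A=f_C$, and $A$ determines $C$.
\end{proof}

\begin{example}[Jardine--Sibson domains]\label{ex:js}
For $k\geq1$, let $\cat J_k$ be the class of metrics with $\omega(d)\leq k-1$, that is, with no spindle of $k+2$ points. These are the metrics that are weakly $k$-ultrametric in the sense of~\cite{js}, and $\cat J_1$ is the class of ultrametrics. A spindle in a supremum is a spindle in any member of the family that nearly attains the distance between its ends. So $\cat J_k$ is a clustering domain over injections, of dimension at most $k$ by Theorem~\ref{thm:overlap}.

The metric $\min\{|i-j|,k\}$ on $\{1,\dots,2k\}$ belongs to $\cat J_k$, since any $k+2$ points contain two pairs at distance $k$. It has dimension $k$, by Lemma~\ref{lem:config}(b) with $a_i=k+i$ and $b_i=i$, and it shows that both bounds of Theorem~\ref{thm:overlap} are sharp.

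Next, give distance $1$ to the edges of a balanced complete $k$-partite graph on $n$ points and distance $2$ to its non-edges. No $k+1$ points are pairwise at distance $1$, so this metric also lies in $\cat J_k$. It has at least $\lfloor n/k\rfloor^k$ clusters at level $1$, so the exponent in Theorem~\ref{thm:count} is sharp.
\end{example}

\section{Antipodes and Thin Functors}\label{sec:functors}

A single thin space can be far from any ultrametric, as a long path shows. The obstruction for functors comes from symmetry, because every isometry of $d$ is also an isometry of $\F d$.

\subsection{Antipodes in symmetric spaces}
As in~\cite{cgs}, an \defn{antipode} of $z$ is a point whose distance from $z$ is the diameter of the space. Moving one pair of antipodes by isometries produces the configuration of Lemma~\ref{lem:config}(b).

\begin{lemma}\label{lem:cycle}
Let $u$ be a translation-invariant metric on $\ZZ/n\ZZ$ or on $\ZZ$ that attains a maximum value $L$. If all its finite subspaces have dimension at most $r$, then $L\leq r\,u(0,1)$.
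\end{lemma}
\begin{proof}
Assume $L>0$, and let $k$ be the least positive integer with $u(0,k)=L$. Put $a_i=k+i$ and $b_i=i$ for $1\leq i\leq k$. For $i<j$, both $j-i$ and $k+i-j$ lie strictly between $0$ and $k$, so $u(a_i,a_j)<L$ and $u(a_i,b_j)<L$. Lemma~\ref{lem:config}(b) gives $k\leq r$, and the triangle inequality gives $L\leq k\,u(0,1)$.
\end{proof}

Only this cyclic case is needed later, but there is a sharp statement for every isometry group.

\begin{proposition}\label{prop:orbits}
Let $q,r\geq1$. If $\dim(X,d)\leq r$ and the isometry group of $(X,d)$ has at most $q$ orbits, then $d\leq(2qr-1)\,\sle d$. The constant is optimal for all $q$ and $r$.
\end{proposition}
\begin{proof}
Suppose that a component $Y$ of some $G_t(d)$ has diameter $L>(2qr-1)t$. An isometry taking one point of $Y$ into $Y$ preserves $Y$, so the isometry group of $Y$ has at most $q$ orbits. Write $A(z)$ for the set of antipodes of $z$ in $Y$, and fix $z$ with $A(z)\neq\emptyset$.

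The function $p\mapsto\dist(p,A(z))$ on $Y$ is non-expansive and takes the values $0$ and $L$. Since $Y$ is connected in $G_t(d)$, its distinct values $0=v_0<v_1<\cdots$ satisfy $v_i\leq it$. In particular $v_0,\dots,v_{qr}$ exist, and any two of them add up to less than $L$. Some $r+1$ of them, say $w_0<\dots<w_r$, are attained on the orbit of a single point $p$. Applying isometries, we find $b_0,\dots,b_r\in Y$ with $\dist(p,A(b_i))=w_i$.

Choose $a_i\in A(b_i)$ with $d(p,a_i)=w_i$. For $i<j$ we have $d(a_i,a_j)\leq w_i+w_j<L$. Also $a_i\notin A(b_j)$, because $w_i<w_j$. Lemma~\ref{lem:config}(b) now gives $\dim(Y,d)\geq r+1$, a contradiction.

For optimality, define $p^1,\dots,p^q\in\ell_\infty^r$ by
\[
 p^j_i=(i-1)q+j-\tfrac12\quad(i\text{ odd}),\qquad
 p^j_i=iq-j+\tfrac12\quad(i\text{ even}),
\]
and let $X$ be the union of their orbits under signed permutations of the coordinates. Consecutive points $p^j$ are at distance $1$. The sign change in the first coordinate and the adjacent transpositions generate the group, and each moves $p^1$ or $p^q$ by exactly $1$. Thus the threshold graph at level $1$ is connected, while $\diam X=2qr-1$.
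\end{proof}

\subsection{Comparison with single linkage}

\begin{theorem}\label{thm:main}
Let $r\geq1$, and let $\F$ be a contracting functor over injections of dimension at most $r$. Then
\[
 \F d\leq 2r\,\sle d\qquad\text{for every metric }d .
\]
If $\F$ fixes ultrametrics, then also $\sle d\leq\F d$. For every $r$ the constant $2r$ is optimal, even among projections that fix ultrametrics.
\end{theorem}
\begin{proof}
Let $x\neq y$ and $t=\sle d(x,y)$. Choose distinct points $x=p_0,\dots,p_\ell=y$ forming a path in $G_t(d)$. Arrange them in a circle, with the even indices increasing and then the odd indices decreasing:
\[
 p_0,p_2,p_4,\dots,p_5,p_3,p_1 .
\]
Cyclic neighbors are at distance at most $2t$. Let $c$ be the path metric of the cycle $\ZZ/(\ell+1)\ZZ$ with edges of length $2t$. Our arrangement is an injective non-expansive map from this cycle to $(X,d)$ whose image contains $x$ and $y$. Hence $\F d(x,y)$ is at most the diameter of $\F c$.

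Rotations are isometries of $c$, and therefore of $\F c$. Since $\F c(0,1)\leq2t$, Lemma~\ref{lem:cycle} bounds the diameter of $\F c$ by $2rt$, as required.

If $\F$ fixes ultrametrics, apply it to the identity map $(X,d)\to(X,\sle d)$ to obtain $\sle d\leq\F d$.

For optimality, let $\cat T_p$ consist of all ultrametrics together with all metrics on at most $p$ points, where $p\geq2$. This is a clustering domain over injections, of dimension at most $\lfloor p/2\rfloor$ by Lemma~\ref{lem:frame} and Theorem~\ref{thm:overlap}. The projection to $\cat T_{2r+1}$ fixes the subspace $\{0,1,\dots,2r\}$ of $\RR$, whose ends have single-linkage distance $1$.
\end{proof}

The last example attains $2r$ only on small spaces. Proposition~\ref{prop:am} below attains $2r-1$ on arbitrarily large ones. The case $r=1$ extends the obstruction to tree metrics in~\cite[\S3.3]{cgs} beyond projections.

\begin{corollary}
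Every contracting functor over injections with values in tree metrics satisfies $\F d\leq2\,\sle d$.\qed
\end{corollary}

When all maps are allowed, a thin functor can only reparametrize single linkage.

\begin{proposition}\label{prop:allmaps}
Let $\F$ be a thin functor over all maps, and let $\psi(t)$ be the distance it assigns to the two-point space of diameter $t$. Then $\F d(x,y)=\psi(\sle d(x,y))$ whenever $x\neq y$.
\end{proposition}
\begin{proof}
Put $t=\sle d(x,y)$. Let $\Lambda_\ell$ be $\{0,\dots,\ell\}$ with the metric $t|i-j|$, and let $\varphi(\ell)$ be the distance that $\F$ assigns to the pair $0,\ell$. There are non-expansive maps $\Lambda_{\ell+1}\to\Lambda_\ell$ preserving endpoints, so $\varphi$ is non-decreasing. As in~\cite[\S3.2]{cgs}, some non-expansive map $X\to\Lambda_1$ separates $x$ from $y$. Also, some $\Lambda_\ell$ maps non-expansively onto a path from $x$ to $y$. Thus
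\[
 \psi(t)=\varphi(1)\leq\F d(x,y)\leq\sup_\ell\varphi(\ell),
\]
and it suffices to show that $\varphi(2\ell)\leq\varphi(\ell)$ for all $\ell$.

Take points $a_1,b_1,\dots,a_k,b_k$ with $k\geq2$. Join every pair except the pairs $a_ib_i$ by its own path of $\ell$ edges of length $t$, and let $v$ be the resulting path metric on all vertices. Joined pairs have $\F v$-distance at most $\varphi(\ell)$. The number of edges in a shortest path from $a_i$, truncated at $2\ell$, defines a non-expansive map to $\Lambda_{2\ell}$ that sends $b_i$ to $2\ell$. So $\F v(a_i,b_i)\geq\varphi(2\ell)$. If $\varphi(2\ell)>\varphi(\ell)$, then $\dim\F v\geq k$ by Lemma~\ref{lem:config}(a). Since $k$ is arbitrary, this contradicts thinness.
\end{proof}

\section{Thin Clustering Domains}\label{sec:domains}

\subsection{Few clusters force thinness}
Given a clustering domain, let $\omega_n$, $r_n$ and $N_n$ be the largest overlap, dimension and number of clusters at one level among its $n$-point members.

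\begin{proposition}\label{prop:domain}
If a clustering domain over bijections has a non-zero member on $n$ points, then
\[
 \lfloor\omega_n/2\rfloor+1\leq r_n\leq\omega_n+1,\qquad
 3^{\lfloor(r_n+1)/3\rfloor}\leq3^{\lfloor(\omega_n+2)/3\rfloor}\leq N_n\leq\sum_{i=0}^{r_n}\binom ni .
\]
\end{proposition}
\begin{proof}
By Theorems~\ref{thm:overlap} and~\ref{thm:count}, we need only bound $r_n$ and $N_n$ from below in terms of $\omega_n$. Some $n$-point member $(X,d)$ contains a spindle $S$ with $\omega_n+2$ points. Let $t$ be its second largest distance, or $0$ if $|S|=2$.

Let $H$ be any graph on $S$. For each non-edge of $H$, pull back $d$ by a permutation of $X$ that preserves $S$ and takes this non-edge to the ends of $S$. Let $u$ be the maximum of these pullbacks, or zero if there are none. Then $u$ belongs to the domain and $G_t(u)$ induces $H$ on $S$.

Taking $H$ to be the complement of $\lfloor|S|/2\rfloor$ disjoint edges gives the bound on $r_n$, by Lemma~\ref{lem:config}(a). The complement of $\lfloor|S|/3\rfloor$ disjoint triangles has $3^{\lfloor|S|/3\rfloor}$ maximal cliques, and these extend to distinct clusters of $u$.
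\end{proof}

Both bounds on $r_n$ are attained, the lower by $\cat T_n$ and the upper by $\cat J_k$ for $n\geq2k$. Recall that a graph on $n$ vertices has at most $3^{n/3}$ maximal cliques, by the theorem of Moon and Moser~\cite{mm}, whose extremal graph we have just used.

\begin{theorem}\label{thm:dichotomy}
For a clustering domain $\cat D$ over injections, surjections or all maps, the following are equivalent:
\begin{enumerate}
\item $\cat D\subseteq\cat J_k$ for some $k$;
\item $\cat D$ is thin;
\item $N_n$ is bounded by a polynomial in $n$;
\item $N_n=o(3^{n/3})$.
\end{enumerate}
Over surjections or all maps, they hold if and only if $\cat D$ consists of ultrametrics.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:overlap} and~\ref{thm:count} give (1)$\Rightarrow$(2)$\Rightarrow$(3), and (3)$\Rightarrow$(4) is clear.

Suppose $\cat D$ is a domain over injections and (1) fails. Then its members contain spindles of every size, and these subspaces are themselves members. So $\omega_n=n-2$ for $n\geq2$, and $N_n\geq3^{\lfloor n/3\rfloor}$ by Proposition~\ref{prop:domain}.

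Suppose instead that $\cat D$ is a domain over surjections, with a $p$-point member that is not an ultrametric. That member contains a three-point spindle. Duplicating the point of this spindle that is not an end is a pullback by a surjection, so $\omega_n\geq n-p+1$ for $n\geq p$. Again (4) fails by Proposition~\ref{prop:domain}. In this case, therefore, (4) implies $\cat D\subseteq\cat J_1$.
\end{proof}

\subsection{The least distortion}
The \defn{distortion} $\Delta_\F(n)$ of a contracting functor is the least $\Delta\in[1,\infty)$ such that $d\leq\Delta\,\F d$ for all $n$-point metrics $d$, or $\infty$ if there is none.

\begin{theorem}\label{thm:distortion}
Fix $r\geq1$ and let $n\geq2$.
\begin{enumerate}
\item A contracting functor over bijections of dimension at most $r$ has distortion at least $\lfloor n/2\rfloor/r$.
\item The projection to a domain over injections of dimension at most $r$ has distortion at least $(1-o(1))\,n/r$ as $n\to\infty$.
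\item The projection to $\cat J_r$ has distortion at most $\lceil(n-1)/r\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), apply Lemma~\ref{lem:cycle} to the image of the $n$-cycle with unit edges.

For (2), let $u_I$ be the projection of the usual metric on a finite interval $I\subset\ZZ$. By functoriality these metrics are compatible with translations, and $u_J\leq u_I$ on $I$ whenever $I\subseteq J$. Hence $u=\lim_{K\to\infty}u_{[-K,K]}$ is a translation-invariant metric on $\ZZ$ with $u(0,1)\leq1$. A frame survives a small change of the metric, after adjusting the values $f(b_i)$. So all finite subspaces of $(\ZZ,u)$ have dimension at most $r$.

By Proposition~\ref{prop:domain}, overlaps in the domain are at most $2r-1$. Lemma~\ref{lem:spindle} then gives
\begin{equation}\label{eq:local}
 u_I(x,y)\leq\max\{u_I(i,j)\mid x\leq i\leq j\leq y,\ j-i\leq2r\}
 \qquad(x\leq y\text{ in }I).
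\end{equation}
The same inequality holds for $u$, which therefore attains its maximum. Lemma~\ref{lem:cycle} now shows that $u\leq r$.

Given $\eta>0$, choose $K\geq2r$ with $u_{[-K,K]}(0,j)\leq r+\eta$ for $0\leq j\leq2r$. Let $I=[1,n]$ with $n>2K+1$. For $K<i\leq n-K$ we have $[i-K,i+K]\subseteq I$, so $u_I(i,i+j)\leq r+\eta$ for $0\leq j\leq2r$. By~\eqref{eq:local}, $u_I(K+1,n-K)\leq r+\eta$. The distortion is thus at least $(n-2K-1)/(r+\eta)$.

For (3), fix $x,y$ with $d(x,y)>0$, and sort the $n$ values of $g=\min\{d(x,\cdot),d(x,y)\}$, with multiplicity. Split the $n-1$ consecutive gaps into $B=\lceil(n-1)/r\rceil$ blocks of at most $r$ gaps. Some block spans an interval $[\alpha,\beta]$ of length at least $d(x,y)/B$, and at most $r-1$ points have values in $(\alpha,\beta)$. Put
\[
 h=\min\{\beta,\max\{\alpha,g\}\},\qquad v(z,z')=|h(z)-h(z')| .
\]
Then $v\leq d$ and $v(x,y)=\beta-\alpha$. In a spindle of $v$, every point other than the ends has its value in $(\alpha,\beta)$. Hence $v\in\cat J_r$, and $\prj_{\cat J_r}d(x,y)\geq v(x,y)\geq d(x,y)/B$.
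\end{proof}

\subsection{Examples}

\begin{example}[The exponential rate]
The base $3^{1/3}$ in the lower bound for $N_n$ in terms of $r_n$ cannot be increased. Fix $s\geq1$. Consider the metrics for which, outside some set $T$ of at most $s$ points, any two distinct points are antipodes. This class is closed under subspaces. It is also closed under bounded suprema, since the diameter of the supremum is approached by members sharing the same $T$. So it is a domain over injections.

At levels below the diameter a cluster has at most one point outside $T$, so the Moon--Moser bound gives $N_{2s}\leq(2s+1)3^{s/3}$. On the other hand, $r_{2s}=s$. To see this, set $d(a_i,a_j)=d(a_i,b_j)=1$ for $1\leq i<j\leq s$, give all other pairs distance $2$, take $T=\{a_1,\dots,a_s\}$, and apply Lemma~\ref{lem:config}(b).
\end{example}

\begin{example}[Stationarity is needed]\label{ex:nonstationary}
For functors that are not projections, few clusters do not force thinness. For $|X|\geq2$, let $h(x)$ be the distance from $x$ to the nearest other point, let $\sigma=\min h$, and put
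\[
 \F d(x,y)=\min\{\sigma,\ (h(x)+h(y))/4\}\qquad(x\neq y).
\]
These values lie in $[\sigma/2,\sigma]$, so $\F d$ is a metric below $d$. Injective non-expansive maps increase neither $h$ nor $\sigma$, so $\F$ is a functor over injections. Order the points by increasing $h$. The earlier neighbors of any point in $G_t(\F d)$ form a clique, so each cluster is determined by its last point. There are thus at most $|X|$ clusters at each level.

Now take $2k+2$ points $p,p',a_1,b_1,\dots,a_k,b_k$ with weights
\[
 w(p)=w(p')=1,\qquad w(a_i)=2-\tfrac1{i+1},\qquad w(b_i)=2+\tfrac1{i+1},
\]
and let $d(x,y)=\max\{w(x),w(y)\}$ for $x\neq y$. Then $h=w$ and $\sigma=1$, and Lemma~\ref{lem:config}(b) gives $\dim\F d\geq k$.
\end{example}

\subsection{The domains of $A^m$-spaces}
For $m\geq3$, a metric space is an \defn{$A^m$-space} if every point of every $m$-point subspace has an antipode in that subspace. These spaces form a clustering domain $\cat A^m$ over injections~\cite[\S4.3]{cgs}.

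\begin{lemma}\label{lem:am}
A metric $d$ lies in $\cat A^m$ if and only if every component of every $G_t(d)$ is complete or has maximum degree at most $m-2$.
\end{lemma}
\begin{proof}
The definition says that, in each $G_t(d)$, a vertex together with any $m-1$ of its neighbors forms a clique. The stated condition implies this. Conversely, assume the definition holds and let $z$ have degree at least $m-1$. Since $m-1\geq2$, the closed neighborhood of $z$ is a clique. Each neighbor of $z$ then has degree at least $m-1$, so its closed neighborhood is a clique containing $z$. It follows that the closed neighborhood of $z$ is a whole component.
\end{proof}

\begin{proposition}\label{prop:am}
Let $\rho(z)$ be the distance from $z$ to its $(m-1)$st nearest other point, or $\infty$ if $|X|<m$, and let $\mu(x)=\min_z\max\{\sle d(x,z),\rho(z)\}$. Then
\[
 \prj_{\cat A^m}d(x,y)=\min\bigl\{d(x,y),\ \max\{\sle d(x,y),\mu(x)\}\bigr\},
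\]
which can be computed in $O(n^2)$ operations on $n$ points. The domain $\cat A^m$ has dimension exactly $\lfloor m/2\rfloor$ and satisfies $N_n\leq2^{m-2}n$. Moreover,
\[
 \sle d\leq\prj_{\cat A^m}d\leq(m-2)\,\sle d,
\]
and the factor $m-2$ is attained on arbitrarily large spaces.
\end{proposition}
\begin{proof}
Let $u$ denote the right-hand side of the formula. Then $G_t(u)$ is obtained from $G_t(d)$ by completing each component that has a vertex of degree at least $m-1$. In particular $u$ is symmetric and $\sle d\leq u\leq d$.

To check the triangle inequality, let $t=\max\{u(x,y),u(y,z)\}$. If $u<d$ on one of these two pairs, then $x,y,z$ lie in a completed component at level $t$, so $u(x,z)\leq t$. Otherwise $u(x,z)\leq d(x,z)\leq u(x,y)+u(y,z)$. Hence $u\in\cat A^m$ by Lemma~\ref{lem:am}. If $v\in\cat A^m$ and $v\leq d$, then $G_t(v)$ contains $G_t(d)$, and so contains $G_t(u)$ by the same lemma. Thus $v\leq u$, which proves the formula. A minimum spanning tree gives $\sle d$, and linear-time selection gives $\rho$, in $O(n^2)$ operations each.

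Take an ordered $k$-frame in a member $d$ of $\cat A^m$, with $k\geq2$. For $i\geq2$ and $z\in\{a_i,b_i\}$,
\[
 d(a_1,z)<f(a_1)+f(z)\leq f(a_i)+f(b_i)=d(a_i,b_i).
\]
At a level just below $\max_{i\geq2}d(a_i,b_i)$, the point $a_1$ therefore has at least $2k-2$ neighbors in a component that is not complete. So $2k-2\leq m-2$, and the dimension is at most $\lfloor m/2\rfloor$. For equality, take $\lfloor m/2\rfloor$ disjoint pairs at distance $2$, with all other distances $1$, and apply Lemmas~\ref{lem:am} and~\ref{lem:config}(a).

By Lemma~\ref{lem:am}, each point lies in at most $2^{m-2}$ clusters at one level. A spindle with $p\geq3$ points gives a vertex of degree at least $p-1$ in a component that is not complete, so overlaps are at most $m-3$. Theorem~\ref{thm:overlap} now yields $u\leq(m-2)\,\sle u\leq(m-2)\,\sle d$. Finally, any number of copies of $\{0,\dots,m-2\}\subset\RR$, with distance $m$ between points of different copies, form an $A^m$-space that attains this factor.
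\end{proof}

\subsection{Discussion: Thinness and practical clustering}
We read an efficient sieving algorithm as one that lists the clusters in time polynomial in $n$. Theorem~\ref{thm:dichotomy} then establishes the first and third requirements conjectured in~\cite[\S4.4]{cgs}. The envelopes must have bounded dimension, and a domain that is efficient and produces any overlap cannot be closed under surjective pullbacks. Example~\ref{ex:nonstationary} shows that the first requirement does not extend to general functors.

The second requirement, that clusters of members be members, is automatic over injections. Over surjections it can fail, as it does for the easily computed domain of ultrametrics whose diameter is $0$ or at least $1$.

Conversely, the sieve of a member of a thin domain can be listed in polynomial time, by Theorem~\ref{thm:count} and the enumeration of maximal cliques with polynomial delay~\cite{tias}. Only the cost of the projection remains. We make no general claim about that cost, but for $\cat A^m$ it is quadratic.

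One constant is left undetermined. For contracting functors over injections that need not be projections, Theorem~\ref{thm:distortion} places the least distortion in dimension $r$ asymptotically between $n/(2r)$ and $n/r$. We do not know whether giving up stationarity gains anything within this factor of two.

\end{document}
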